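# Almost Sure Behaviour of the Bayesian Score in Networks with Hidden Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayesian score is strongly consistent for fully observed Bayesian networks. With hidden variables its asymptotics are given by Watanabe's formula, which holds in probability. We determine the almost sure behaviour of the score for discrete networks with hidden variables and Dirichlet priors, and more generally for analytic singular models. We prove a law of the iterated logarithm with exact constants, an integral test in which twice the learning coefficient replaces the dimension, and a necessary and sufficient condition for a Bayes factor to diverge almost surely. We then exhibit two nested binary networks with uniform priors for which the score is consistent but not strongly consistent.

**Keywords:** Bayesian networks, hidden variables, strong consistency, law of the iterated logarithm, singular models

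## 1. Introduction

A Bayesian network describes a joint distribution by a directed acyclic graph and one conditional probability table for each node. In many applications some nodes are never observed. The parameters are then usually not identifiable, and the set of distributions of the observed variables has singular points (Geiger et al., 2001). Choosing among such networks is a singular model selection problem.

Let $D_n=(X_1,\dots,X_n)$ be the first $n$ terms of an i.i.d. sequence with distribution $P$ and density $p$, and write $\Pr$ for the law of the sequence. A model $m$ consists of densities $p_\theta$ and a prior $\Pi$. Its *Bayesian score*, and the *Bayes factor* of two models, are
$$\mathtt{score}(D_n|m)=\int\prod_{i=1}^n p_\theta(X_i)\,\Pi(d\theta),\qquad B_n=\frac{\mathtt{score}(D_n|m_1)}{\mathtt{score}(D_n|m_2)} .$$

For fully observed networks, consistency of the score follows from Haughton (1988) and Geiger et al. (2001). Slobodianik, Zaporozhets and Madras (2009) proved strong consistency in the binary case. They showed that when both networks include $P$, almost surely $\log B_n$ equals half the difference of dimensions times $\log n$, up to $O(\log\log n)$. They closed by suggesting that a single theory should describe such rates for a very general class of models.

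For singular models that include $P$, Watanabe (2009) proved
$$\log\mathtt{score}(D_n|m)=\log p(D_n)-\lambda\log n+(r-1)\log\log n+O_p(1),\tag{1}$$
where $\lambda$ is the learning coefficient and $r$ its multiplicity. These numbers are known for several families of networks (Rusakov and Geiger, 2005; Zwiernik, 2011), and they underlie the criterion of Drton and Plummer (2017). By (1), the smaller $\lambda$ wins in probability, and ties go to the larger $r$.

The term that breaks ties has order $\log\log n$. This is also the order of the pathwise fluctuations concealed in $O_p(1)$, so no $O(\log\log n)$ bound can decide whether the winner in probability wins almost surely. We settle this question. A lead of two in multiplicity always suffices. A lead of one suffices exactly when an $L\log L$ condition holds, and this condition fails for a pair of networks with four binary nodes.

We know of two close almost sure results for singular models. Gassiat and van Handel (2013) obtain iterated logarithm behaviour for the *maximized* likelihood ratio in mixtures. Jin (2026, Section S.10) bounds Bayes factors almost surely and shows that the smaller learning coefficient prevails, which is in substance case (a) of Theorem 9. The link between integrated likelihood ratios and iterated logarithm boundaries goes back to Robbins and Siegmund (1970). Our starting point is Watanabe's standard form of the likelihood. Other borrowed tools are credited where they are used.

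Section 2 fixes the setting and introduces the example. Section 3 states the results, and Section 4 discusses them. The Appendix contains the proofs.

## 2. Background

We write $a\asymp b$ when $a/b$ lies between positive nonrandom constants, and $z_+=\max(z,0)$. Norms $\|\cdot\|_q$ and the inner product $\langle\cdot,\cdot\rangle$ refer to $P$. Densities are jointly measurable. Put
$$f_\theta=\log(p_\theta/p),\qquad K(\theta)=-Ef_\theta(X_1),\qquad \Theta_0=\{\theta\in\Theta:P_\theta=P\}.$$
The model *includes* $P$ if $\Theta_0\neq\emptyset$.

**Definition 1** *A model is* analytic at $P$ *if the following hold.*

1. *The parameter set $\Theta=\{\theta\in O:\pi_1\ge0,\dots,\pi_l\ge0\}$ is compact and is the closure of its interior. Here $O\subset\mathbb R^d$ is open and connected, and the $\pi_i$ are nonzero analytic functions on $O$. The prior density is $\asymp\prod_i\pi_i^{\alpha_i-1}$ for some real $\alpha_i$.*
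2. *The map $\theta\mapsto P_\theta$ is continuous in total variation, and $\Pi(\Theta_0)=0$.*
3. *Near each point of $\Theta_0$, $f_\theta$ is given by a power series in $\theta$ that converges absolutely in $L^3(P)$.*

Take any Bayesian network with finite state spaces, any set of hidden nodes, and independent Dirichlet priors with arbitrary positive hyperparameters. Since $p_\theta(x)$ is a polynomial in $\theta$, this model is analytic at every $P$, even when $P$ has zero probabilities. With compact parameter sets and priors as above, the definition also covers nondegenerate Gaussian networks with hidden variables, and analytic regression with bounded inputs and Gaussian noise.

**Theorem 2 (Watanabe)** *If $m$ is analytic at $P$ and includes $P$, there are $\lambda>0$ and an integer $r\ge1$ such that $\Pi(K\le\epsilon^2)\asymp\epsilon^{2\lambda}\log^{r-1}(1/\epsilon)$ as $\epsilon\to0$. The normalized score*
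$$Y_n(m)=\frac{n^\lambda}{(\log n)^{r-1}}\cdot\frac{\mathtt{score}(D_n|m)}{p(D_n)}$$
*satisfies $\log Y_n(m)=O_p(1)$.*

Watanabe's hypotheses differ slightly from ours. Under Definition 1 both assertions follow from Lemmas 14 and 18.

Almost sure behaviour also depends on the directions from which the prior mass approaches $P$. Let $s_\theta=f_\theta/\sqrt{2K(\theta)}$.

**Definition 3** *The set $\mathcal S(m)$ of* essential directions *consists of all $s\in L^2(P)$ such that, for every $\delta>0$,*
$$\limsup_{\epsilon\to0}\Pi\big(\|s_\theta-s\|_2<\delta\ \big|\ K\le\epsilon^2\big)>0 .$$
*For $x\in L^2(P)$ put $\sigma_m(x)=\max_{s\in\mathcal S(m)}\langle x,s\rangle_+^2$.*

We shall see that $\mathcal S(m)$ is a nonempty compact subset of the unit ball. One of our theorems uses the further condition
$$\|s_\theta\|_2\to1\quad\text{as }K(\theta)\to0.\tag{N}$$
It holds for every discrete network when $P$ is strictly positive, because then $K=E(e^{f}-1-f)$ and $f\to0$ uniformly.

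The next lemma is a version of Watanabe's standard form.

**Lemma 4** *Let $m$ be analytic at $P$ and include $P$. There are finitely many analytic maps $[0,1]^d\to\Theta$, called charts, which are injective on $(0,1)^d$ and whose images cover a neighbourhood of $\Theta_0$ in $\Theta$ up to a null set. In each chart,*
$$\sqrt{2K}=\kappa u^k,\qquad f=\kappa u^k s(u),\qquad d\Pi\asymp\prod_i u_i^{b_i-1}du .$$
*Here $\kappa>0$, $k\ne0$ is a multi-index, $b_i>0$, and $s(u)=\sum_\nu s_\nu u^\nu$ with $\|s_\nu\|_3=O(4^{-|\nu|})$. Where $u^k=0$, we have $Es(u)=0$ and $\|s(u)\|_2\le1$.*

In these terms $\lambda$ is the minimum of $b_i/(2k_i)$ over all charts and coordinates. Call a coordinate *critical* if it attains this minimum. Then $r$ is the largest number of critical coordinates in a chart. Write $u=(y,v)$, where $y$ collects the critical coordinates. Then
$$\prod_i u_i^{b_i-1}du=(u^k)^{2\lambda}\,\frac{dy}{y}\,\omega(dv),\qquad \omega(dv)=\prod_i v_i^{b_i-2\lambda k_i-1}dv_i,\tag{2}$$
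where $dy/y=\prod_i dy_i/y_i$. The measure $\omega$ is finite, and is a unit mass if all coordinates are critical.

Let $\mathcal Z$ be the disjoint union of the sets $\{u^k=0\}$ over the charts. Let $\mathcal F\subset\mathcal Z$ be the union of the faces $\{y=0\}$ of those charts that have $r$ critical coordinates. We equip $\mathcal F$ with the measure $\omega$.

As an example, take observed binary variables $\xi_1,\xi_2,\xi_3$ and a hidden binary variable $H$. Consider the networks
$$m_{\rm ch}:\ \ \xi_1\to H\to\xi_2,\ \ \xi_3\text{ isolated};\qquad\quad m_{\rm nb}:\ \ H\to\xi_1,\ H\to\xi_2,\ H\to\xi_3 .$$
Give all table entries independent uniform priors, as in Cooper and Herskovits (1992). The chain $m_{\rm ch}$ represents the distributions under which $\xi_3$ is independent of $(\xi_1,\xi_2)$. It has six parameters and dimension four. The naive Bayes network $m_{\rm nb}$ has seven parameters and dimension seven. It contains $m_{\rm ch}$, as one sees by taking $H=\xi_1$.

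**Definition 5** *The score is* consistent *at $P$ for a class of models if $\Pr(B_n>1)\to1$ whenever $m_1$ includes $P$ and $m_2$ either does not include $P$ or has larger dimension. It is* strongly consistent *if in these cases, almost surely, $B_n>1$ for all large $n$. We say that $m_1$ is* favoured almost surely *over $m_2$ if $B_n\to\infty$ almost surely.*

The first two notions are those of Slobodianik et al. (2009). The third says that $m_1$ is eventually selected whatever the prior odds of the two models.

## 3. Results

If exactly one of two analytic models includes $P$, it is favoured almost surely at an exponential rate (Theorem 6 and Lemma 13). We therefore assume, unless stated otherwise, that all models are analytic at $P$ and include $P$. A subscript $i$ refers to $m_i$.

Our first theorem is the almost sure form of (1).

**Theorem 6** *Almost surely,*
$$\log Y_n(m)=\frac12\max_{s\in\mathcal S(m)}\Big(\frac1{\sqrt n}\sum_{i=1}^n s(X_i)\Big)_+^2+O(\log\log\log n),$$
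*where the functions $s$ are the power series versions of Lemma 4. For models $m_1,\dots,m_q$, the sequence of vectors $(\log Y_n(m_i)/\log\log n)_{i\le q}$ is almost surely bounded, with set of limit points*
$$\{(\sigma_1(x),\dots,\sigma_q(x)):\|x\|_2\le1\}.$$

**Corollary 7** *Let $\gamma_{ij}=\max_{\|x\|_2\le1}(\sigma_i(x)-\sigma_j(x))\in[0,1]$. Almost surely, the set of limit points of*
$$\frac{\log B_n-(\lambda_2-\lambda_1)\log n}{\log\log n}$$
*is the interval $[\,r_1-r_2-\gamma_{21},\ r_1-r_2+\gamma_{12}\,]$.*

For fully observed networks and strictly positive $P$, the set $\mathcal S(m)$ is the unit sphere of the tangent space. Then $\gamma_{ij}$ is the largest eigenvalue of a difference of two orthogonal projections. This identifies the constants in the $O(\log\log n)$ term of Slobodianik et al. (2009).

For a single model we can find the upper envelope exactly. The set $\mathcal S(m)$ may be complicated, but the answer depends only on $\lambda$.

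**Theorem 8** *Assume (N).*

1. *As $x\to\infty$, both $\liminf_n\Pr(Y_n>x)$ and $\limsup_n\Pr(Y_n>x)$ are $\asymp x^{-1}(\log x)^{\lambda-1}$.*
2. *Let $e\le\phi_n\uparrow\infty$. Almost surely, $\limsup_n Y_n/\phi_n$ equals $0$ or $\infty$ according as*
$$\sum_n\frac{(\log\phi_n)^\lambda}{n\,\phi_n}$$
*converges or diverges. In particular,*
$$\limsup_{n\to\infty}\frac{\log Y_n-\log\log n}{\log\log\log n}=\lambda+1\qquad a.s.$$

Thus $2\log Y_n$ has, up to constant factors, the upper tail of a chi-square variable with $2\lambda$ degrees of freedom, whether or not $2\lambda$ is an integer. For a regular model with one parameter, part 2 is the Kolmogorov–Erdős test (Erdős, 1942).

Our main result characterizes almost sure selection. Put $h(x)=x\log(e/x)$ on $[0,1]$, with $h(0)=0$.

**Theorem 9** *The following are equivalent.*

1. *The model $m_1$ is favoured almost surely over $m_2$.*
2. *For every $a>0$, $\ \sum_n n^{-1}h\big(\Pr(B_n\le a)\big)<\infty$.*
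3. *One of these conditions holds:*
   - *(a) $\lambda_1<\lambda_2$;*
   - *(b) $\lambda_1=\lambda_2$ and $r_1\ge r_2+2$;*
   - *(c) $\lambda_1=\lambda_2$, $r_1=r_2+1$, and $F=\Psi_2(G)/\Psi_1(G)$ satisfies*
$$E\big[F\log^+\!F\,;\ \Psi_2(G)\ge\epsilon\,\widetilde\Psi_1(G)\big]<\infty\quad\text{for every }\epsilon>0.\tag{3}$$

*If these statements fail, then $\liminf B_n<\infty$ almost surely. If $\lambda_1=\lambda_2$, $r_1=r_2+1$ and the expectation in (3) is infinite for every $\epsilon$, then $\liminf B_n=0$ almost surely.*

The objects in (3) are defined as follows.

**Definition 10** *Fix charts for the finitely many models under comparison. Let $\mathcal H$ be the Hilbert space of functions $g$ given on each chart by a power series $\sum_\nu g_\nu u^\nu$, with norm*
$$\|g\|^2=\sum_{\rm charts}\sum_\nu4^{|\nu|}g_\nu^2 .$$
*Let $\zeta_i\in\mathcal H$ be the function $u\mapsto s(u)(X_i)-Es(u)$. Let $G$ be the centred Gaussian element of $\mathcal H$ with the covariance of $\zeta_1$. For each model put*
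$$J(z)=\int_0^\infty\rho^{2\lambda-1}e^{\rho z-\rho^2/2}d\rho,\qquad\Psi(g)=\int_{\mathcal F}J(g(u))\,\omega(du),$$
$$\widetilde\Psi(g)=\sum_{\rm charts}\ \sum_{|I|=r-1}\int J\big(g(y^I,v)\big)\prod_{i\notin I}\frac{dy_i}{y_i+(2+\|g\|)^{-2}}\ \omega(dv).$$
*Here $I$ runs over sets of critical coordinates, $y^I$ is $y$ with the coordinates in $I$ set to zero, and the product is over the remaining critical coordinates. If $r=1$, put $\widetilde\Psi=0$.*

Up to bounded factors, $\Psi(G)$ is Watanabe's limit in law of $Y_n$. The second functional accounts for a term that vanishes in probability but can dominate at exceptional times. By Theorem 9, the validity of (3) does not depend on the choice of charts.

The critical case (c) arises, and condition (3) fails, in the example of Section 2.

**Theorem 11** *For the class $\{m_{\rm ch},m_{\rm nb}\}$, the Bayesian score is consistent at every strictly positive $P$. It is not strongly consistent at any strictly positive product distribution. At such a distribution, the Bayes factor of $m_{\rm ch}$ against $m_{\rm nb}$ satisfies*
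$$B_n\to\infty\ \text{ in probability},\qquad\liminf_{n\to\infty}B_n=0\ \text{ almost surely}.$$
*If the arc $\xi_1\to H$ of $m_{\rm ch}$ is reversed, again with uniform priors, then $B_n\to\infty$ almost surely at these distributions.*

By Corollary 7, condition (3) holds in the critical case whenever $\gamma_{21}<1$. In general, however, it cannot be read off from learning coefficients, multiplicities and essential directions.

**Proposition 12** *Let $P=N(0,I_2)$, and consider two models of the form $N(\mu,I_2)$. In $m_1$, $\mu=(ab,0)$ with $(a,b)$ uniform on $[-1,1]^2$. In $m_2$, $\mu=a(\sin v,\cos v)$, where $(a,v)$ has density $\alpha v^{\alpha-1}$ on $[0,1]^2$. None of $\lambda_i,r_i,\mathcal S(m_i)$ depends on $\alpha>0$, but $m_1$ is favoured almost surely if and only if $\alpha>3$.*

## 4. Conclusion

We have described the almost sure behaviour of the Bayesian score for a class of models that contains all discrete Bayesian networks with hidden variables. Divergence of a Bayes factor in probability implies almost sure divergence, except when the learning coefficients agree and the multiplicities differ by one. In that case condition (3) decides. When the condition fails as it does in Theorem 11, a learner who recomputes the scores after each observation selects the larger network infinitely often, with arbitrarily large odds.

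Such failures are confined to exceptional distributions. Under the prior predictive law of $m_1$, the sequence $1/B_n$ is a nonnegative supermartingale, so the two modes of divergence agree at $\Pi_1$-almost every parameter. The exceptions can nevertheless be natural ones, such as independence in Theorem 11.

Our models have fixed size, and we do not compare two models that both exclude $P$. Theorem 8 needs (N), whereas Theorems 6 and 9 allow zero probabilities.

## Appendix A.

We first prove Lemma 4 and two standard estimates. Lemma 15 is a deterministic expansion of the score that remains valid at the scale of the iterated logarithm. Lemma 16 couples the data to an Ornstein–Uhlenbeck process, Lemma 17 is a zero-one test for that process, and Lemma 18 combines these steps. Lemma 19 gives the tail of $\Psi(G)$. The proofs of the results of Section 3 follow. Positive constants $c,C$ may change from line to line.

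**Proof of Lemma 4** We use resolution of singularities in the following form (Atiyah, 1970; Watanabe, 2009, Theorem 2.3). Given a nonzero analytic germ at $\theta_0$, there is a proper analytic map from a manifold to a neighbourhood of $\theta_0$ which is an isomorphism off the zero set of the germ. Around each point of the manifold there are coordinates in which the germ and the Jacobian are monomials times nonvanishing analytic functions.

Apply this at $\theta_0\in\Theta_0$ to $K\|f\|_2^2\prod_i\pi_i$, which is a nonzero germ by Definition 1. By unique factorization, each factor is also a monomial times a nonvanishing function. At points above $\theta_0$ the function $K$ vanishes, so a change of one coordinate makes $K$ a monomial up to sign.

Cover the compact fibre above $\theta_0$ by finitely many small coordinate cubes centred on it. By properness they contain the preimage of a neighbourhood of $\theta_0$, and finitely many such neighbourhoods cover $\Theta_0$. Cut the cubes into orthants. The $\pi_i$ have constant signs on each open orthant, and we keep the orthants that map into $\Theta$. Rescale these to $[0,1]^d$ and replace each $u_i$ by $u_i^2$. This gives the stated forms of $K$ and $\Pi$, with $b_i>0$ because $\Pi$ is finite. It also gives $\|f\|_2\asymp u^{k'}$ for some multi-index $k'$. If the cubes were small enough, the Taylor coefficients of $f$ are $O(4^{-|\nu|})$ in $L^3$.

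For each $x\in L^2(P)$, the analytic function $\langle x,f\rangle$ is $O(u^{k'})$, so its Taylor series is divisible by $u^{k'}$. Hence $f=u^{k'}a(u)$, with $a$ analytic and $\|a(u)\|_2\asymp1$. Since $Ee^f\le1$, we have $K\ge E(e^f-1-f)$. Let $u$ tend from the open cube to a zero $u^0$ of $K$, which is also a zero of $u^{k'}$. Fatou's lemma gives
$$\liminf 2K/u^{2k'}\ge\|a(u^0)\|_2^2 .$$
Thus $\|f\|_2^2/(2K)$ is bounded, with upper limit at most one at each such $u^0$. It follows that $k'\ge k$, and $s=u^{k'-k}a/\kappa$ has the stated properties, since $Es(u)=-\kappa u^k/2$. ∎

**Lemma 13** *Let $m$ be analytic at $P$, and let $N$ be an open set containing $\Theta_0$. Both sets may be empty. Then $R_n=\int_{\Theta\setminus N}\prod_{i\le n}(p_\theta/p)(X_i)\,d\Pi$ satisfies $\Pr(R_n>e^{-cn})\le Ce^{-cn}$.*

**Proof** By compactness and continuity, there are finitely many sets $A_j$ and a $\delta>0$ such that $\max_j|P_\theta(A_j)-P(A_j)|\ge2\delta$ on $\Theta\setminus N$. Let $T_n$ be the event that every $A_j$ has empirical frequency within $\delta$ of $P(A_j)$. Hoeffding's inequality gives $\Pr(T_n^c)\le Ce^{-2n\delta^2}$ and
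$$E[R_n;T_n]\le\sup_{\theta\in\Theta\setminus N}P_\theta^n(T_n)\le2e^{-2n\delta^2}.$$
Now apply Markov's inequality. ∎

From here on, $\lambda$ and $r$ are defined through the charts. Passing to logarithmic coordinates gives the following fact. Let $I$ be a nonempty set of critical coordinates, and let $\rho$ be a positive multiple of $\prod_{i\in I}y_i^{k_i}$, with maximum $\bar\rho$ on $(0,\delta]^I$. The image under $\rho$ of the measure $\prod_{i\in I}dy_i/y_i$ on this cube is
$$c_I\log^{|I|-1}(\bar\rho/\rho)\,\frac{d\rho}{\rho}\quad\text{on }(0,\bar\rho],\qquad c_I^{-1}=(|I|-1)!\prod_{i\in I}k_i.\tag{4}$$

**Lemma 14** *Let $\chi\ge0$ be bounded and continuous on $L^2(P)$. As $\epsilon\to0$, the upper and lower limits of*
$$\epsilon^{-2\lambda}\log^{1-r}(1/\epsilon)\int_{2K\le\epsilon^2}\chi(s_\theta)\,d\Pi$$
*lie between $c\int_{\mathcal F}\chi(s(u))\,d\omega$ and $C\int_{\mathcal F}\chi(s(u))\,d\omega$, with $c,C$ independent of $\chi$. In particular, $\lambda$ and $r$ are the numbers of Theorem 2, and $\mathcal S(m)=s(\mathcal F)$.*

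**Proof** Use (2) with $\rho=\kappa u^k/\epsilon$. Consider a chart with $j\ge1$ critical coordinates, and fix $v$ with positive entries. By (4), the integral $\int_{\rho\le1}\rho^{2\lambda}dy/y$ is asymptotic to a constant, independent of $v$, times $\log^{j-1}(1/\epsilon)$. It is at most $C\log^{j-1}(1/\epsilon)$ uniformly in $v$. For fixed $\delta>0$, the part where some $y_i>\delta$ is of smaller order. We may therefore replace $\chi(s(y,v))$ by $\chi(s(0,v))$ and apply dominated convergence in $v$.

A chart without critical coordinates contributes at most $C\omega(\kappa u^k\le\epsilon)$, which tends to zero. The last assertion holds because $\omega$ has full support in the compact set $\mathcal F$. ∎

The norm of $\mathcal H$ bounds, up to a constant, both the supremum and the Lipschitz constant of $g$ on each chart. Laplace's method gives
$$J(z)\asymp(1+z)^{2\lambda-1}e^{z^2/2},\qquad J(-z)\asymp(1+z)^{-2\lambda}\qquad(z\ge0).\tag{5}$$
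The derivative $J'$ has the same form as $J$, with $\lambda+\frac12$ in place of $\lambda$. Hence $0<J'(z)/J(z)\le C(1+|z|)$. Therefore $J(g(u))$ changes by a bounded factor when $u$ moves by at most $\delta_g=(2+\|g\|)^{-2}$. A ball of radius $\delta_g$ in $\mathcal F$ has measure at least $c\delta_g^{\,C}$. Writing $|g|_{\mathcal Z}=\max_{\mathcal Z}|g|$, we obtain
$$\log\Psi(g)=\tfrac12\max_{\mathcal F}g_+^2+O\big(\log(2+\|g\|)\big),\qquad\widetilde\Psi(g)\le(2+\|g\|)^Ce^{|g|_{\mathcal Z}^2/2}.\tag{6}$$

Call a continuous function $\Phi\ge0$ on $\mathcal H$ *stable*, with constant $C_0$, if
$$C_0^{-1}\Phi(g)\le\Phi(g')\le C_0\Phi(g)\quad\text{whenever }\|g'-g\|\le1/(2+\|g\|).$$
The bound on $J'/J$ shows that $\Psi$ and $\widetilde\Psi$ are stable. The function $\exp(|g|_{\mathcal Z}^2/2)$ is stable as well.

**Lemma 15** *Fix $A>0$, and put $t=\log n$ and $\rho=\kappa\sqrt n\,u^k$. For large $n$, uniformly over $g$ with $\|g\|^2\le A\log t$ and $|g|_{\mathcal Z}^2\le3\log t$,*
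$$\sum_{\rm charts}\int\rho^{2\lambda}e^{\rho g(u)-\rho^2/2}\,\frac{dy}y\,\omega(dv)\asymp t^{r-1}\Psi(g)+t^{r-2}\widetilde\Psi(g).$$

**Proof** Call a quantity *negligible* if it is $O(t^{-a})$ for every $a$. By (6), $\Psi(g)\ge(\log t)^{-C}$, so negligible terms can be ignored.

The integrand is at most $t^C$, and it is at most $\rho^{2\lambda}e^{-\rho^2/4}$ when $\rho>\sqrt t$. Let $v^k$ denote the noncritical factor of $u^k$. A small negative power of $v^k$ is $\omega$-integrable, so $\omega(v^k<n^{-1/4})=O(n^{-c})$. Charts without critical coordinates are therefore negligible. In the other charts, (4) with $\delta=1$ shows that we may restrict the integral to
$$v^k\ge n^{-1/4},\qquad 1/n\le\rho\le\sqrt t .$$

Split this region according to the set $I=\{i:y_i\le1/t\}$. The case $I=\emptyset$ does not occur, since it would give $\rho\ge\kappa n^{1/4}t^{-|k|}$. Replacing $g(y,v)$ by $g(y^I,v)$ changes the exponent by $O(\sqrt t\,\|g\|/t)=o(1)$.

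Now integrate over the coordinates in $I$, using (4) with $\delta=1/t$. Here $\kappa n^{1/4}t^{-|k|}\le\bar\rho\le\kappa\sqrt n$, so $\log(\bar\rho/\rho)\asymp t$ throughout the region. Restore the discarded values of $\rho$ and $v$, at negligible cost. The sum in the lemma is then comparable to
$$\sum_{\rm charts}\sum_{I\neq\emptyset}t^{|I|-1}\int J\big(g(y^I,v)\big)\prod_{i\notin I}\mathbf 1\{y_i>1/t\}\frac{dy_i}{y_i}\ \omega(dv).$$

The terms with $|I|=r$ add up to $t^{r-1}\Psi(g)$. Since $(y^I,v)\in\mathcal Z$, the terms with $|I|\le r-2$ are at most $t^{r-3}t^{3/2}(\log t)^C$, which is of smaller order.

When $|I|=r-1$, at most one critical coordinate $y_i$ remains. If none remains, the term already appears in $t^{r-2}\widetilde\Psi(g)$. Otherwise, the measures $\mathbf 1\{y_i>1/t\}dy_i/y_i$ and $dy_i/(y_i+\delta_g)$ agree within a factor of two on $[\delta_g,1]$. Over $[0,\delta_g]$, the integral against either measure is at most $C\log t\cdot J(g(0,v))$. After multiplication by $t^{r-2}$ and integration in $v$, this is $o(t^{r-1}\Psi(g))$. ∎

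Put $S_n=\zeta_1+\dots+\zeta_n$ and $G_n=S_n/\sqrt n$. Lemma 4 gives $E\|\zeta_1\|^3<\infty$. The next lemma follows from a standard blocking argument (compare Kuelbs and Philipp, 1980).

**Lemma 16** *On a suitable probability space there is an $\mathcal H$-valued Brownian motion $W$, with $W_1$ distributed as $G$, such that*
$$\Pr\Big(\sup_{\tau\le T}\|S_{\lfloor\tau\rfloor}-W_\tau\|>T^{1/2-c}\Big)\le CT^{-c}\qquad(T\ge1).$$

**Proof** We use Yurinskii's coupling (Pollard, 2002, Chapter 10). Consider independent centred vectors in $\mathbb R^q$ whose third absolute moments sum to $\beta$. Their sum can be coupled with a Gaussian vector of the same covariance so that the distance exceeds $3\delta$ with probability at most $Cb(1+|\log b|/q)$, where $b=\beta q\delta^{-3}$.

Let $Q$ be the projection onto monomials of degree at most $\log l$. Its rank is $O((\log l)^C)$, and $E\|\zeta_1-Q\zeta_1\|^2\le Cl^{-c}$. Couple $QS_l$ and $QW_l$ with $\delta=l^{5/12}$, extend this to a coupling of $S_l$ and $W_l$, and bound the remaining coordinates by Chebyshev's inequality. This gives $\Pr(\|S_l-W_l\|>l^{1/2-c})\le Cl^{-c}$. Both vectors have third moments $O(l^{3/2})$, so Hölder's inequality gives $E\|S_l-W_l\|^2\le Cl^{1-c}$.

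Use independent couplings of this kind on the blocks $(j^2,(j+1)^2]$, and fill in both paths according to their conditional laws. The block errors are independent and centred. Doob's inequality therefore gives
$$E\max_{j^2\le T}\|S_{j^2}-W_{j^2}\|^2\le CT^{1-c}.$$
The oscillation of either path within a block has third moment $O(T^{3/4})$. It exceeds $T^{0.45}$ in one of the $O(\sqrt T)$ blocks with probability $O(T^{-0.1})$. Markov's inequality completes the proof. ∎

Let $U_t=e^{-t/2}W_{e^t}$. This is a stationary Ornstein–Uhlenbeck process. Given the past, $U_{t+\tau}$ has the law of $e^{-\tau/2}U_t+\sqrt{1-e^{-\tau}}\,G'$, where $G'$ is an independent copy of $G$. By Fernique's theorem,
$$\Pr\Big(\max_{0\le t\le1}\|U_t\|>R\Big)\le Ce^{-cR^2}.$$
With $\varrho=e^{-\tau/2}$, the inequalities of Nelson and Gebelein (see Janson, 1997) give
$$\Pr(U_0\in A,\,U_\tau\in A)\le\Pr(G\in A)^{2/(1+\varrho)},\qquad|\mathrm{Corr}(\varphi(U_0),\psi(U_\tau))|\le\varrho\tag{7}$$
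for Borel sets $A$ and square integrable $\varphi,\psi$.

**Lemma 17** *Let $\Phi_j$ be stable with a common constant $C_0$, and let $\epsilon>0$. Put $\Phi_j^*=\max_{j\le t\le j+1}\Phi_j(U_t)$ and $p_j=\Pr(\Phi_j(G)\ge\epsilon)$.*

1. *$\Pr(\Phi_j^*\ge C_0\epsilon)\le Ch(p_j)$, where $C$ depends only on the law of $G$.*
2. *If $\sum_jh(p_j)=\infty$, then almost surely $\Phi_j^*\ge\epsilon$ infinitely often.*

*Consequently, $\Phi_j^*\to0$ almost surely if and only if $\sum_jh(p_j)<\infty$ for every $\epsilon>0$.*

Part 2 is a pathwise form of the known link between hypercontractivity and capacity (Bakry et al., 2014, Chapter 8).

**Proof** For part 1, let $q$ be the probability to be bounded, and assume $q>0$. Choose $R\ge2$ with $R^2=C\log(e/q)$ so that $\max_{[j,j+1]}\|U_t\|>R$ has probability at most $q/2$. Let $T$ be the first time $t\ge j$ at which $\Phi_j(U_t)\ge C_0\epsilon$. With probability at least $q/2$, we have $T\le j+1$ and $\|U_T\|\le R$.

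On this event, for each $\tau\le c/R^2$, the strong Markov property gives $\|U_{T+\tau}-U_T\|\le1/(2R)$ with conditional probability at least $1/2$. When this happens, $\Phi_j(U_{T+\tau})\ge\epsilon$ by stability. Thus
$$2p_j=E\int_j^{j+2}\mathbf 1\{\Phi_j(U_t)\ge\epsilon\}\,dt\ \ge\ \frac{cq}{\log(e/q)}.$$
If $q\ge p_j$, this gives $q\le Ch(p_j)$. If $q<p_j$, the bound is immediate.

For part 2, put
$$V_j=\log(e/p_j)\int_j^{j+1}\mathbf 1\{\Phi_j(U_t)\ge\epsilon\}\,dt,$$
with $V_j=0$ if $p_j=0$. Then $EV_j=h(p_j)$. For $0\le\tau\le1$ we have $2/(1+e^{-\tau/2})=1+\tanh(\tau/4)\ge1+\tau/5$. So (7) gives
$$EV_j^2\le2\log^2(e/p_j)\int_0^1p_j^{1+\tau/5}d\tau\le Ch(p_j).$$
For $i<j$, the Markov property and (7) give
$$\mathrm{Cov}(V_i,V_j)=\mathrm{Cov}\big(E[V_i|U_{i+1}],E[V_j|U_j]\big)\le e^{-(j-i-1)/2}\big(EV_i^2\,EV_j^2\big)^{1/2}.$$
Hence the variance of $\sum_{j\le l}V_j$ is at most a constant times its mean. The mean tends to infinity, so Chebyshev's inequality and monotonicity give $\sum_jV_j=\infty$ almost surely. Infinitely many $V_j$ are therefore positive.

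The last assertion follows from the two parts and the Borel–Cantelli lemma. ∎

We record one consequence. On $\mathcal Z$ the field $G$ has variance at most one. For $x\ge2$, take an $x^{-2}$-net of $\mathcal Z$ with at most $x^C$ points. Outside an event of probability $Ce^{-x^2/2}$ we have $\|G\|\le Cx$, and then the net approximates $|G|_{\mathcal Z}$ within $C/x$. So $\Pr(|G|_{\mathcal Z}>x)\le x^Ce^{-x^2/2}$. Applying part 1 of Lemma 17 to $\exp(|g|_{\mathcal Z}^2/2)$ gives
$$\Pr\Big(\max_{j\le t\le j+1}|U_t|_{\mathcal Z}>x\Big)\le x^Ce^{-x^2/2}\qquad(x\ge2).\tag{8}$$

**Lemma 18** *There are events $\mathcal E_j$ with $\Pr(\mathcal E_j^c)=O(j^{-5/4})$ on which the following hold for each model, for all $t\in[j,j+1]$, and for $n=\lfloor e^t\rfloor$:*
$$\|G_n-U_t\|\le e^{-cj},\quad\|U_t\|^2\le C\log j,\quad(\log j)^{-C}\le\Psi(U_t)\le j^{3/2},\quad\widetilde\Psi(U_t)\le j^{3/2},$$
$$Y_n\asymp\Psi(U_t)+\widetilde\Psi(U_t)/j.\tag{9}$$
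*In particular, almost surely $\mathcal E_j$ occurs for all large $j$.*

**Proof** It suffices to consider large $j$. Let $\mathcal E_j$ require, throughout the interval, the first two inequalities, the bound $|U_t|_{\mathcal Z}^2\le2.8\log j$, and the bound $R_n\le e^{-cn}$. Here $R_n$ is formed with the neighbourhood of Lemma 4. The probability estimate follows from Lemma 16, Fernique's theorem, (8) and Lemma 13. The bounds on $\Psi$ and $\widetilde\Psi$ follow from (6).

In a chart, the log-likelihood ratio equals $\rho G_n(u)-\rho^2/2$, with $\rho=\kappa\sqrt n\,u^k$. By Fubini's theorem, the choice of versions does not affect the integrals. By (2), $(\log n)^{r-1}Y_n$ is comparable to the sum in Lemma 15 at $g=G_n$, up to an additive error $O(n^\lambda R_n)$. Apply Lemma 15, and use stability to replace $G_n$ by $U_t$. ∎

**Lemma 19** *Under (N), $\Pr(\Psi(G)>x)\asymp x^{-1}(\log x)^{\lambda-1}$ as $x\to\infty$.*

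**Proof** We change measure by a mixture of likelihood ratios, in the manner of Siegmund and Yakir (2000), and then use convexity.

By (N), $\|s(u)\|_2=1$ on $\mathcal F$. For $u\in\mathcal F$ let $\Sigma_u=E[G(u)G]\in\mathcal H$. On $\mathcal F$ we have $\Sigma_u(u')=\langle s(u),s(u')\rangle\le1$. By compactness, $\Sigma_u\ge1/2$ on a set of $\omega$-measure at least $c$, uniformly in $u$.

The law of $G+\rho\Sigma_u$ has density $e^{\rho g(u)-\rho^2/2}$ with respect to the law of $G$. Put $L=\log x$ and $\ell(\rho)=\log\Psi(G+\rho\Sigma_u)$. Write $\mathbf 1\{\Psi>x\}=\Psi\cdot\Psi^{-1}\mathbf 1\{\Psi>x\}$ and expand the first factor. This gives
$$\Pr(\Psi(G)>x)=\int_{\mathcal F}E\Big[\int_0^\infty\rho^{2\lambda-1}e^{-\ell(\rho)}\mathbf 1\{\ell(\rho)>L\}\,d\rho\Big]\omega(du).$$
The function $\ell$ is convex, by Hölder's inequality. With $M=1+\|G\|^2$, (5) gives
$$c\rho^2-CM\le\ell(\rho)\le C(\rho^2+M).$$

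Fix a small $\eta>0$, and suppose first that $M\le\eta L$. Then $|\ell(0)|\le L/2$, and $\{\ell>L\}=(\rho_0,\infty)$ with $\rho_0\asymp\sqrt L$. Comparison with the chords over $[0,\rho_0]$ and $[\rho_0,2\rho_0]$ gives
$$\ell(\rho)-L\ge c\sqrt L\,(\rho-\rho_0)\quad(\rho\ge\rho_0),\qquad\ell(\rho)-L\le C\sqrt L\,(\rho-\rho_0)\quad(\rho_0\le\rho\le2\rho_0).$$
The inner integral is therefore $\asymp\rho_0^{2\lambda-1}L^{-1/2}e^{-L}\asymp L^{\lambda-1}e^{-L}$. The probability of this case tends to one.

If $M>\eta L$, the integrand is at most $\rho^{2\lambda-1}e^{-L}\min(1,e^{CM-c\rho^2})$. The inner integral is then at most $CM^\lambda e^{-L}$. Since $M$ has all moments, $E[M^\lambda;M>\eta L]=o(L^{\lambda-1})$. ∎

**Proof of Theorem 6 and Corollary 7** By (8) and the Borel–Cantelli lemma, almost surely $|U_t|_{\mathcal Z}^2/2\le\log j+C\log\log j$ on $[j,j+1]$ for all large $j$. By (6) and Lemma 18, we then have $\widetilde\Psi(U_t)/j\le(\log j)^C$ and $\Psi(U_t)\ge(\log j)^{-C}$. So (9) and (6) give
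$$\log Y_n=\tfrac12\max_{\mathcal F}(G_n)_+^2+O(\log\log j).$$
Since $j\sim\log n$ and $\mathcal S(m)=s(\mathcal F)$, this is the stated expansion.

The compact law of the iterated logarithm holds for centred, square integrable i.i.d. vectors in a separable Hilbert space (Ledoux and Talagrand, 1991, Chapter 8). It says that $G_n/\sqrt{2\log\log n}$ is almost surely relatively compact, with limit set $\{E[x(X_1)\zeta_1]:\|x\|_2\le1\}$. At $u\in\mathcal F$, such a function takes the value $\langle x,s(u)\rangle$. This gives the joint limit set.

For the corollary, note that $\sigma_1-\sigma_2$ is continuous and the unit ball is connected, so its image is $[-\gamma_{21},\gamma_{12}]$. ∎

**Proof of Theorem 8** Part 1 follows from (9) and Lemma 19, because $\widetilde\Psi(G)/j\to0$.

For part 2, put $x_j=\phi_{\lfloor e^j\rfloor}$. The function $(\log x)^\lambda/x$ is eventually decreasing, so the series converges if and only if $\sum_j(\log x_j)^\lambda/x_j$ does. For each $\epsilon>0$, Lemma 19 gives
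$$h\big(\Pr(\Psi(G)\ge\epsilon x_j)\big)\asymp(\log x_j)^\lambda/x_j\qquad(j\to\infty).$$

If the series diverges, apply Lemma 17 to $\Psi/x_{j+1}$ with arbitrarily large $\epsilon$. By (9), $\limsup Y_n/\phi_n=\infty$.

If it converges, apply Lemma 17 to $\Psi/x_j$. This shows that the first term in (9) is $o(x_j)$. Moreover, $\sum_j1/x_j<\infty$ and monotonicity give $j=o(x_j)$. The second term in (9) is at most $j^{1/2}$, so it too is $o(x_j)$.

The final assertion follows by taking $\phi_n=\log n\,(\log\log n)^a$ for large $n$. ∎

**Proof of Theorem 9** The functions
$$\Phi_j=e^{(\lambda_1-\lambda_2)j}\,j^{\,r_2-r_1}\,\frac{\Psi_2+\widetilde\Psi_2/j}{\Psi_1+\widetilde\Psi_1/j}\tag{10}$$
are stable with a common constant. By (9), $1/B_n\asymp\Phi_j(U_t)$ on $\mathcal E_j$. By Lemma 17, statement 1 is therefore equivalent to
$$\sum_jh\big(\Pr(\Phi_j(G)\ge\epsilon)\big)<\infty\quad\text{for every }\epsilon>0,\tag{11}$$
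and $\liminf B_n<\infty$ almost surely if (11) fails.

For $e^j\le n<e^{j+1}$, taking $t=\log n$ gives
$$\Pr(\Phi_j(G)\ge C/a)-Cj^{-5/4}\le\Pr(B_n\le a)\le\Pr(\Phi_j(G)\ge c/a)+Cj^{-5/4}.$$
The function $h$ is increasing and subadditive, and $\sum_jh(j^{-5/4})<\infty$. The sum of $1/n$ over each block is $\asymp1$. Hence (11) is equivalent to statement 2.

We turn to statement 3. On $\mathcal E_j$, the fraction in (10), evaluated at $U_t$, is at most $j^{3/2}(\log j)^C$. So each of (a) and (b) implies statement 1.

Suppose that $\lambda_1>\lambda_2$, or that $\lambda_1=\lambda_2$ and $r_1\le r_2$. The fraction evaluated at $G$ tends to a positive limit, and the factor in front of it is bounded below. So (11) fails.

There remains the case $\lambda_1=\lambda_2$ and $r_1=r_2+1$. On $\mathcal E_j$, the contribution of $\widetilde\Psi_2$ to (10) is at most $j^{-1/2}(\log j)^C$. We may therefore apply Lemma 17 instead to the uniformly stable functions
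$$\Phi_j'=\frac{\Psi_2}{\max(j\Psi_1,\widetilde\Psi_1)} .$$
Put $F_\epsilon=F\,\mathbf 1\{\Psi_2(G)\ge\epsilon\widetilde\Psi_1(G)\}$. Then
$$p_j:=\Pr(\Phi'_j(G)\ge\epsilon)=\Pr(F_\epsilon\ge\epsilon j),$$
which is nonincreasing in $j$.

If $\sum h(p_j)<\infty$, then $jp_j\to0$ by monotonicity, and so $\sum p_j\log j<\infty$. The converse follows from $h(p_j)\le p_j(1+2\log j)+h(j^{-2})$. Finally, $\sum p_j\log j<\infty$ is equivalent to $E[F_\epsilon\log^+F_\epsilon]<\infty$. This proves that (3) is necessary and sufficient.

If this expectation is infinite for every $\epsilon$, part 2 of Lemma 17 gives $\limsup 1/B_n=\infty$ almost surely. ∎

**Proof of Theorem 11** Write $m_1=m_{\rm ch}$ and $m_2=m_{\rm nb}$, let all variables take values in $\{0,1\}$, and let $P$ be strictly positive. Near $P$, the divergence $K$ is comparable to the squared Euclidean distance between distributions. If only $m_2$ includes $P$, it is selected by Theorem 6 and Lemma 13. So suppose that $m_1$ includes $P$.

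*The chain.* Let $\beta_0,\beta_1$ be the probabilities of $\xi_2=1$ given the two values of $H$, and put $q_i=P_\theta(\xi_2=1|\xi_1=i)$. Given $\beta_0,\beta_1$, the $q_i$ are independent and uniform between them. With $q_-=\min(q_0,q_1)$ and $q_+=\max(q_0,q_1)$, the prior density of $(q_0,q_1)$ is
$$2\int_0^{q_-}\!\!\int_{q_+}^1\frac{d\beta_1\,d\beta_0}{(\beta_1-\beta_0)^2}=2\log\frac{q_+(1-q_-)}{q_+-q_-}.$$
The means of $\xi_1$ and $\xi_3$ are two further independent uniform coordinates. Integrating over a ball of radius $\epsilon$ in these four coordinates gives $(\lambda_1,r_1)=(2,2)$ if $P$ is a product distribution, and $(2,1)$ otherwise.

*The naive Bayes network.* Its coefficients are due to Rusakov and Geiger (2005), and we verify what we need. Use the coordinates
$$w=P_\theta(H=1),\qquad\mu_i=E_\theta\xi_i,\qquad a_i=P_\theta(\xi_i=1|H=1)-P_\theta(\xi_i=1|H=0).$$
This change of variables has Jacobian one. The mixed central moments are $w(1-w)a_ia_j$ and $w(1-w)(1-2w)a_1a_2a_3$. Let $\mu^*$ be the mean under $P$.

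Suppose that $\xi_1$ and $\xi_2$ are dependent under $P$. For small $\epsilon$, the condition $K\le\epsilon^2$ keeps $w(1-w)$, $|a_1|$ and $|a_2|$ away from zero. Given $w$ and $a_1$, it confines each of $\mu_1,\mu_2,\mu_3,a_2,a_3$ to an interval of length $O(\epsilon)$. Thus $\lambda_2\ge5/2$.

If $P$ is a product distribution, then
$$K\asymp|\mu-\mu^*|^2+w^2(1-w)^2\sum_{i<j}a_i^2a_j^2 .$$
The last sum is at least $|a_1a_2a_3|^{4/3}$, so
$$\Pi(K\le\epsilon^2)\le C\epsilon^4\int_{[-1,1]^3}|a_1a_2a_3|^{-2/3}da\le C\epsilon^4 .$$
The region $w\le c\epsilon$ gives a matching lower bound. Hence $(\lambda_2,r_2)=(2,1)$. In both cases Theorem 2 gives $B_n\to\infty$ in probability, which proves consistency.

*Failure of strong consistency.* Let $P$ be a product distribution, and let $e_i$ be $\xi_i$ standardized under $P$. The seven nonempty products of distinct $e_i$ form an orthonormal basis of the centred functions. We may write $G(u)=\langle\Gamma,s(u)\rangle$, where $\Gamma$ is standard Gaussian in their span. Then $\|G\|\le C\|\Gamma\|_2$.

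Fix a small $\eta>0$. For $\epsilon\le\delta\le\eta$, consider the parameters of $m_2$ with
$$w\in[\epsilon,2\epsilon],\qquad a_1,a_3\in[\eta,2\eta],\qquad|a_2|\le\delta,\qquad|\mu-\mu^*|\le\delta\epsilon .$$
They have prior mass $\asymp\delta^4\epsilon^4$. The moment formulas give $p_\theta/p-1=b\,e_1e_3+O(\delta\epsilon)$ with $b\asymp\epsilon$. So $K=O(\epsilon^2)$ and $\|s_\theta-e_1e_3\|_2=O(\delta)$. By Lemma 14, for all small $\delta$,
$$\omega_2\{u\in\mathcal F_2:\|s(u)-e_1e_3\|_2\le\delta\}\ge c\delta^4.\tag{12}$$

Consider the event that $z=\langle\Gamma,e_1e_3\rangle$ exceeds a large $z_0$, while the other six coordinates of $\Gamma$ lie in $[-1,1]$. A unit vector $s$ within $1/z$ of $e_1e_3$ then satisfies $\langle\Gamma,s\rangle\ge z-C/z$. By (12), and by (5) with $\lambda=2$,
$$\Psi_2(G)\ge cz^{-4}z^3e^{z^2/2}=ce^{z^2/2}/z .$$
In $m_1$, each $f_\theta$ is a function of $(\xi_1,\xi_2)$ plus a function of $\xi_3$. On $\mathcal Z_1$ the vectors $s(u)$ therefore lie in the span of $e_1,e_2,e_3,e_1e_2$. On our event this gives $|G|_{\mathcal Z_1}\le2$, so $\Psi_1(G)\le C$ and $\widetilde\Psi_1(G)\le z^C$.

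Hence, for any value of $\epsilon$ in (3), the restriction there holds on our event once $z_0$ is large. The expectation is at least
$$c\int_{z_0}^\infty\frac{e^{z^2/2}}{z}\,z^2\,e^{-z^2/2}\,dz=\infty .$$
Theorem 9 gives $\liminf B_n=0$ almost surely.

*The reversed arc.* In the same coordinates, the reversed network has $K\asymp|\mu-\mu^*|^2+(w(1-w)a_1a_2)^2$ at a product distribution. So $\Pi(K\le\epsilon^2)\asymp\epsilon^4\log^2(1/\epsilon)$ and $(\lambda,r)=(2,3)$. Case (b) of Theorem 9 applies. ∎

**Proof of Proposition 12** Here $K=|\mu|^2/2$, which gives $(\lambda_1,r_1)=(\frac12,2)$ and $(\lambda_2,r_2)=(\frac12,1)$. The essential directions are the linear functions with coefficient vectors $(\pm1,0)$ for $m_1$, and $(\sin v,\cos v)$ with $0\le v\le1$ for $m_2$. The field $G$ is linear in a standard Gaussian vector $\Gamma\in\mathbb R^2$. By Lemma 14 and (5),
$$\Psi_1(G)\asymp e^{\Gamma_1^2/2},\qquad\Psi_2(G)\asymp\int_0^1J(\Gamma_1\sin v+\Gamma_2\cos v)\,v^{\alpha-1}dv .$$
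We have $\log^+F\le C(1+|\Gamma|^2)$. Expanding $J$ and shifting $\Gamma$ by $\rho(\sin v,\cos v)$ gives
$$E[F\log^+F]\le C\int_0^1\!\!\int_0^\infty(1+\rho^2)e^{-\rho^2\sin^2(v)/4}\,v^{\alpha-1}d\rho\,dv\le C\int_0^1v^{\alpha-4}dv,$$
which is finite for $\alpha>3$.

Conversely, suppose that $|\Gamma_1|\le1$ and $\Gamma_2=z$ is large. The range $v\le1/z$ gives $\Psi_2(G)\ge cz^{-\alpha}e^{z^2/2}$, while $\Psi_1(G)\le C$ and $\widetilde\Psi_1(G)\le z^C$. The expectation in (3) is therefore at least $c\int_{z_0}^\infty z^{2-\alpha}dz$, which is infinite for $\alpha\le3$. Theorem 9 completes the proof. ∎
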